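\documentclass[aps,reprint,twocolumn,longbibliography]{revtex4-1}
\usepackage{amsmath,amssymb}
\usepackage{times}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\OA}{\mathrm{OA}}
\newcommand{\eop}{\hfill$\square$\medskip}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Weak Convergence of the Winfree Model with Sinusoidal Response and
Continuously Distributed Frequencies to the Ott-Antonsen Manifold: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The Winfree model describes a population of oscillators that communicate
through pulses. Paz\'o and Montbri\'o found that an infinite heterogeneous
population with a sinusoidal phase response curve approaches the Ott-Antonsen
manifold, where Lorentzian frequencies lead to two ordinary differential
equations. The existing proofs of attraction to this manifold rest on a
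long-time contraction or energy estimate, and on data that are analytic in the
frequency. Here we give a proof that needs neither. We subtract two solutions
of a Riccati equation and apply Cauchy's theorem with the Fej\'er kernel, as in
a proof of the Riemann-Lebesgue lemma. The argument covers every initial
probability density of phases and frequencies. The joint density approaches
the manifold weakly, and the density of phases approaches its Ott-Antonsen
counterpart in $L^1$, with an error bound independent of the coupling. For
Lorentzian frequencies and continuous pulses the two differential equations
follow in the long-time limit. For data analytic in a strip and bounded mean
fields we also recover uniform, exponentially fast convergence of the density
of phases.
\end{abstract}
\maketitle

\section{Introduction}

The mathematical theory of collective synchronization goes back to Winfree's
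model of 1967, in which each oscillator emits a pulse and reacts to the pulses
of the others through a phase response curve (PRC) \cite{Win67}. For four
decades this model was much less understood than the one introduced by
Kuramoto \cite{Kur84}, although a solvable case was analyzed in \cite{AS01}.
In 2008 Ott and Antonsen (OA) found an invariant manifold for infinite
populations of sinusoidally forced phase oscillators \cite{OA08}. Paz\'o and
Montbri\'o then recognized that the Winfree model with a sinusoidal PRC is a
system of this kind \cite{PM14}. Their main result is that its dynamics
converges to the OA manifold and, for Lorentzian frequencies, is governed there
by two ordinary differential equations (ODEs).

The difficult part of this result is the convergence, for which
Ref.~\cite{PM14} appeals to the proof of Ott and Antonsen \cite{OA09} and its
extension by Ott, Hunt, and Antonsen \cite{OHA11}. That proof continues the
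continuity equation to complex frequencies and solves it along backward
characteristics in the unit disk. An identity for the divergence of the flow
and a trapping argument then show that a certain exponent tends to infinity.
The data must be analytic in a strip of complex frequencies. The method was
extended to parameter-dependent oscillators in \cite{PD16}.

Other routes have been found since. Dietert and Fernandez proved attraction for
the Kuramoto model through an energy estimate on exponentially weighted Fourier
transforms \cite{DF18}. Engelbrecht and Mirollo used hyperbolic geometry to
treat finite mixtures of Poisson kernels with Lorentzian frequencies, and
showed that attraction fails in a strong topology \cite{EM20}. The shortest
calculation we know is due to Cestnik and Pikovsky \cite{CP22}. It is a
differential inequality for one variable of their exact finite-dimensional
reduction, which must be derived first and is specific to Lorentzian
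heterogeneity or Cauchy noise. Each of these arguments constructs a quantity
that decays in spite of the forcing, and uses analyticity to pass from its
decay to the order parameters. Analyticity in a strip is still assumed in
recent work \cite{Tok26}.

In this paper we show that no decaying quantity has to be constructed. We fix
the time $t$ and use only the crudest Gronwall bound on the difference of two
trajectories. The constant in this bound may grow exponentially with $t$, but
its size is irrelevant, because the bound serves only to close a contour. It
follows that the initial density, once smoothed in frequency over a width of
order $1/t$, contributes \emph{exactly nothing} to the deviation of the order
parameters from their OA values. What the smoothing leaves out is small for any
integrable density. This proves the convergence (Theorem~\ref{main}) for all
initial densities. We then deduce the two ODEs for Lorentzian frequencies and
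continuous pulses (Theorem~\ref{odes}). Finally, we recover the stronger mode
of convergence obtained in \cite{OA09,OHA11} for analytic data and bounded
forcing (Theorem~\ref{expo}).

Several ingredients are borrowed. Regarding the mean field as a given function
of time, making the frequency complex, and comparing with a solution on the
manifold are ideas of Ott and Antonsen \cite{OA08,OA09}. The Riccati form of
the dynamics and its action on Poisson kernels come from \cite{WS94,MMS09}. The
exponential closeness of two Riccati solutions at complex frequency is familiar
from the theory of Weyl functions \cite{GS00,CG02}, and the exact cancellation
is akin to the domain of dependence in Fourier space used by Dietert
\cite{Die16}. Our contribution is to combine the crude bound with the Fej\'er
kernel. To our knowledge this proof, and the resulting estimate for arbitrary
integrable data, are new.

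\section{The Winfree model in the thermodynamic limit}

We consider the phases
\begin{equation}
\dot\theta_i=\omega_i+\varepsilon\,[\sigma-\sin(\theta_i+\beta)]\,h(t),
\quad h=\frac1N\sum_{j=1}^N P(\theta_j),
\label{model}
\end{equation}
where $\varepsilon$, $\sigma$, and $\beta$ are real constants and the pulse $P$
is any real continuous function on the circle $\mathbb T$. As observed in
\cite{PM14}, every oscillator obeys an equation of the form
\begin{equation}
\dot\theta=\omega+B(t)+\im\left[H(t)e^{-i\theta}\right],
\label{wbh}
\end{equation}
with
\begin{equation}
B=\varepsilon\sigma h,\qquad H=\varepsilon e^{-i\beta}h .
\label{bh}
\end{equation}

For $N\to\infty$ the state is a probability density $f(\theta,\omega,t)$ on
$\mathbb T\times\mathbb R$. It solves
$\partial_tf+\partial_\theta(\dot\theta f)=0$, by which we mean that $f$ is the
initial density $f_0$ transported by the flow of Eq.~\eqref{wbh}. The density
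of frequencies $g(\omega)=\int f\,d\theta$ is constant in time. The density of
phases and its moments, the order parameters, are
\begin{equation}
\rho(\theta,t)=\int f\,d\omega,\qquad
Z_m(t)=\int e^{im\theta}\rho\,d\theta .
\end{equation}
We call $f$ a solution of the Winfree model if $B$ and $H$ are given by
Eq.~\eqref{bh} with $h(t)=\int P\rho\,d\theta$, a continuous function of time.

Except in Sec.~\ref{sec:lor}, we allow $B$ (real) and $H$ (complex) to be
\emph{arbitrary} continuous functions of $t\ge0$. The results then apply to
every solution of the Winfree model, with the fields which that solution
generates. For given fields the transport is linear, acts on densities of
either sign, and preserves the $L^1$ norm $\|\cdot\|_1$.

The OA manifold consists of the densities $g(\omega)\Pi_{b(\omega)}(\theta)$,
where
\begin{equation}
\Pi_b(\theta)=\frac1{2\pi}\frac{1-|b|^2}{|e^{i\theta}-b|^2},\qquad |b|<1,
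\end{equation}
is the Poisson kernel. Its moments are $b^m$ for $m\ge0$. (The variable
$\alpha$ of \cite{OA08,PM14} is the complex conjugate $b^*$.) We recall that a
real integrable function on $\mathbb T$ is determined by its moments with
$m\ge0$.

\section{Limit of vanishing coupling}
\label{sec:free}

It is instructive to start with $B=H=0$. In this case
\begin{equation}
Z_m(t)=\iint e^{im\theta}e^{im\omega t}f_0(\theta,\omega)\,d\theta\,d\omega ,
\label{free}
\end{equation}
which tends to zero for $m\ge1$ by the Riemann-Lebesgue lemma. We recall a
proof of this fact that will survive the coupling.

For $t>0$ the Fej\'er kernel
\begin{equation}
K_t(\omega)=\frac{1-\cos t\omega}{\pi t\omega^2}=tK_1(t\omega)
\end{equation}
is an entire function. On the real axis it is nonnegative and has unit
integral. Writing $*$ for convolution in $\omega$, continuity of translations
in $L^1$ gives
\begin{equation}
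\eta(t)\equiv\|f_0-K_t*f_0\|_1\to0\qquad(t\to\infty).
\label{eta}
\end{equation}
Now let $G$ be holomorphic for $\im\omega\ge0$, and suppose that
\begin{equation}
|G(\omega)|\le C\,e^{-t\im\omega}
\label{small}
\end{equation}
there, for some finite $C$. Since $|1-\cos t\omega|\le2e^{t\im\omega}$, the
product $G(\omega)K_t(\omega-x)$ is $O(|\omega|^{-2})$ in this half-plane for
each real $x$. Closing the contour by a large semicircle, we obtain
\begin{equation}
\int_{-\infty}^{\infty}G(\omega)K_t(\omega-x)\,d\omega=0 ,
\label{zero}
\end{equation}
\emph{however large $C$ may be}.

The choice $G=e^{im\omega t}$ shows that $K_t*f_0$ does not contribute to
Eq.~\eqref{free}. Hence $|Z_m(t)|\le\eta(t)$. We shall see that the only
effect of the coupling on this argument is to change $G$ and $C$.

\section{Convergence to the Ott-Antonsen manifold}
\label{sec:main}

In the variable $z=e^{i\theta}$, Eq.~\eqref{wbh} is the Riccati equation
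\begin{equation}
\dot z=i(\omega+B)z+\tfrac12\left(H-H^*z^2\right).
\label{ric}
\end{equation}
Let $z(t;\omega,\zeta)$ be its solution with initial value $\zeta$, where we
now admit $\im\omega\ge0$ and $|\zeta|\le1$. From Eq.~\eqref{ric},
\begin{equation}
\frac{d}{dt}(1-|z|^2)=2|z|^2\im\omega-\re(H^*z)\,(1-|z|^2),
\label{disk}
\end{equation}
so $(1-|z|^2)\exp\int_0^t\re(H^*z)\,ds$ does not decrease. Thus $|z|\le1$, with
strict inequality if $|\zeta|<1$, and the solution exists for all $t\ge0$. It
is holomorphic in $(\omega,\zeta)$ by the standard theorem on dependence on
parameters, since Eq.~\eqref{ric} is polynomial in $(\omega,z)$.

For real $\omega$ and $|b|<1$, Poisson's formula in the disk gives
\begin{equation}
\int z(t;\omega,e^{i\theta})^m\,\Pi_b(\theta)\,d\theta=z(t;\omega,b)^m .
\label{inv}
\end{equation}
In words, the flow carries $\Pi_b$ to $\Pi_{z(t;\omega,b)}$, which is the
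invariance of the OA manifold. In particular, uniformly distributed phases
($b=0$) evolve into
\begin{equation}
f_\OA=g(\omega)\,\Pi_{a(t;\omega)}(\theta),\qquad
a(t;\omega)\equiv z(t;\omega,0).
\end{equation}
We write $\rho_\OA=\int f_\OA\,d\omega$.

\begin{theorem}
\label{main}
For any continuous $B$ and $H$, any initial probability density $f_0$, and all
$t>0$,
\begin{equation}
\|\rho(\cdot,t)-\rho_\OA(\cdot,t)\|_1\le2\eta(t),
\label{bound}
\end{equation}
where $\eta(t)$ depends only on $f_0$ and tends to zero. Moreover,
$\iint\phi\,(f-f_\OA)\,d\theta\,d\omega\to0$ as $t\to\infty$ for every bounded
continuous function $\phi(\theta,\omega)$.
\end{theorem}

\emph{Proof.}---Subtracting the equations for $z$ and $a$ gives
\[
\frac{d}{dt}(z-a)=\left[i(\omega+B)-\tfrac12H^*(z+a)\right](z-a).
\]
Since $|z|,|a|\le1$, it follows that
\begin{equation}
|z-a|\le e^{\int_0^t|H|ds}\;e^{-t\im\omega}.
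\label{crude}
\end{equation}
Therefore $D_m\equiv z^m-a^m$, whose modulus is at most $m|z-a|$, satisfies
condition \eqref{small} as a function of $\omega$.

For a real integrable function $u(\theta,\omega)$, let $\langle u\rangle$ be its
average over $\theta$. Transport $u-\langle u\rangle$ up to time $t$, integrate
over $\omega$, and call the result $L_tu$. The map $L_t$ is linear,
$\|L_tu\|_1\le2\|u\|_1$, and $L_tf_0=\rho-\rho_\OA$. By Eq.~\eqref{inv} with
$b=0$, the moments of $L_tu$ for $m\ge0$ are
\begin{equation}
\int e^{im\theta}L_tu\,d\theta
=\iint D_m(t;\omega,e^{i\theta})\,u(\theta,\omega)\,d\theta\,d\omega .
\label{mom}
\end{equation}
Take $u=K_t*f_0=\int K_t(\omega-x)f_0(\theta,x)\,dx$. As $|D_m|\le2$, we may
integrate over $\omega$ first, and by Eq.~\eqref{zero} every moment vanishes.
Hence $L_t(K_t*f_0)=0$, and
\[
\|L_tf_0\|_1=\|L_t(f_0-K_t*f_0)\|_1\le2\eta(t),
\]
which is Eq.~\eqref{bound}.

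For the last assertion, apply the same argument to $f_0$ restricted to an
interval $I$ of frequencies. It gives $\int_I(f-f_\OA)\,d\omega\to0$ in
$L^1(\mathbb T)$. On a bounded range of frequencies $\phi$ is a uniform limit
of functions piecewise constant in $\omega$. The remaining frequencies carry
arbitrarily little mass, uniformly in $t$, because $f$ and $f_\OA$ both have
marginal $g$. \eop

The uncoupled case shows that the restrictions in Theorem~\ref{main} are
natural. For $f_0=g(\omega)(1+\cos\theta)/2\pi$, Eq.~\eqref{free} gives
\begin{equation}
Z_1(t)=\tfrac12\int g(\omega)e^{i\omega t}d\omega ,
\label{example}
\end{equation}
so no single rate of decay is valid for all densities. Identical uncoupled
oscillators rotate rigidly, so $g$ cannot be replaced by a Dirac delta.
Finally, $\|f-f_\OA\|_1$ is constant in time, with or without coupling, so some
averaging over frequencies is indispensable (see also \cite{OA09,EM20}).

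\section{Lorentzian frequencies: Two-dimensional dynamics}
\label{sec:lor}

We return to the self-consistent fields \eqref{bh} and choose
\begin{equation}
g(\omega)=\frac{\Delta/\pi}{(\omega-\omega_0)^2+\Delta^2},\qquad\Delta>0 .
\label{lor}
\end{equation}
If $G$ is bounded and continuous for $\im\omega\ge0$ and holomorphic for
$\im\omega>0$, the residue theorem yields
\begin{equation}
\int g(\omega)G(\omega)\,d\omega=G(\omega_p),\qquad
\omega_p=\omega_0+i\Delta .
\label{res}
\end{equation}
At $\omega=\omega_p$, Eq.~\eqref{ric} reads $\dot z=W(z,h)$, with
\[
W(z,h)=(i\omega_0-\Delta)z
+\varepsilon h\left[i\sigma z+\frac{e^{-i\beta}-e^{i\beta}z^2}{2}\right].
\]
The mean field of a Poisson kernel, $h_P(Z)=\int P\,\Pi_Z\,d\theta$, is smooth
for $|Z|<1$ and bounded by $\max|P|$. We denote by $\Phi_s$ the flow of the
planar system
\begin{equation}
\dot Z=W\bigl(Z,h_P(Z)\bigr).
\label{planar}
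\end{equation}
With $Z=Re^{i\Psi}\ne0$, these are the two ODEs of \cite{PM14}:
\begin{subequations}
\label{polar}
\begin{align}
\dot R&=-\Delta R+\frac{\varepsilon h_P}{2}(1-R^2)\cos(\Psi+\beta),\\
\dot\Psi&=\omega_0+\varepsilon h_P
\left[\sigma-\frac{1+R^2}{2R}\sin(\Psi+\beta)\right].
\end{align}
\end{subequations}

\begin{theorem}
\label{odes}
Let $f$ solve the Winfree model with a continuous pulse $P$ and the frequency
density \eqref{lor}.

(a) For every initial density, as $t\to\infty$,
\begin{equation}
\|\rho(\cdot,t)-\Pi_{Z_1(t)}\|_1\to0,
\label{closure}
\end{equation}
so that $Z_m-Z_1^m\to0$ and $h-h_P(Z_1)\to0$. Furthermore, for every fixed
$T>0$,
\begin{equation}
\max_{0\le s\le T}\bigl|Z_1(t+s)-\Phi_s(Z_1(t))\bigr|\to0 .
\label{track}
\end{equation}

(b) Let $f_0=g\,\Pi_{b(\omega)}$, where $b$ is continuous with $|b|<1$ for
$\im\omega\ge0$ and holomorphic for $\im\omega>0$. Then $\rho=\Pi_{Z_1}$ and
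$Z_1(t)=\Phi_t(Z_1(0))$ exactly, for all $t\ge0$.
\end{theorem}

\emph{Proof.}---We first note a consequence of Eq.~\eqref{disk}. If
$|H|\le H_0$ and $\im\omega=\delta>0$, then
\begin{equation}
\frac{d|z|^2}{dt}\le-(2\delta+H_0)(|z|^2-r_0^2),\quad
r_0^2=\frac{H_0}{2\delta+H_0}.
\label{trap}
\end{equation}
Here we take $\delta=\Delta$ and $H_0=|\varepsilon|\max|P|$. Then
Eq.~\eqref{trap} applies to the orbits of $\Phi_s$ and to
$A(t)\equiv a(t;\omega_p)$. In particular $|A|\le r_0$. We fix
$r\in(r_0,1)$; the disk $|Z|\le r$ is forward invariant under $\Phi_s$.

(a) Equation~\eqref{res} with $G=a^m$ shows that $\rho_\OA=\Pi_A$. By
Theorem~\ref{main},
\[
|Z_1-A|\le2\eta,\qquad|h-h_P(A)|\le2\eta\max|P| .
\]
Thus $|Z_1|\le r$ for large $t$. On the disk of radius $r$, both $\Pi_Z$ (in
$L^1$) and the vector field \eqref{planar} are Lipschitz functions of $Z$. The
first fact and Eq.~\eqref{bound} give Eq.~\eqref{closure}. Next,
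\[
\dot A=W(A,h)=W\bigl(A,h_P(A)\bigr)+O(\eta).
\]
Gronwall's inequality therefore bounds $|A(t+s)-\Phi_s(Z_1(t))|$, for
$0\le s\le T$, by a constant depending on $T$ times $\sup_{t'\ge t}\eta(t')$.
Together with $|Z_1-A|\le2\eta$, this gives Eq.~\eqref{track}.

(b) Equations~\eqref{inv} and \eqref{res} give
$Z_m(t)=z(t;\omega_p,b(\omega_p))^m$. Hence $\rho=\Pi_{Z_1}$, $h=h_P(Z_1)$, and
$\dot Z_1=W(Z_1,h)$. \eop

By Eq.~\eqref{track}, if $Z_1(t_j)\to Y$ along a sequence $t_j\to\infty$, then
$Z_1(t_j+s)\to\Phi_s(Y)$ for all $s\ge0$. Every limiting motion of the order
parameter is therefore an orbit of Eqs.~\eqref{polar}. Conversely, every orbit
$Z(t)$ in the open disk occurs in the Winfree model. Indeed, transporting
$g\,\Pi_{Z(0)}$ with the field $h=h_P(Z(t))$ gives $\rho=\Pi_{Z(t)}$, by the
computation in (b), so this field is self-consistent.

The pulses studied in \cite{PM14} are
$P=2^n(n!)^2(1+\cos\theta)^n/(2n)!$. The binomial expansion
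$(1+\cos\theta)^n=2^{-n}\sum_{|k|\le n}\binom{2n}{n+k}e^{ik\theta}$ gives the
closure found there,
\begin{equation}
h_P=1+2(n!)^2\sum_{k=1}^n\frac{R^k\cos k\Psi}{(n+k)!\,(n-k)!}.
\end{equation}
For $R<1$ it tends to $(1-R^2)/(1-2R\cos\Psi+R^2)$ as $n\to\infty$. As in
\cite{PM14}, Dirac pulses enter only through this limit.

\section{Analytic initial data: Exponential convergence}

For analytic data and bounded forcing, Refs.~\cite{OA09,OHA11} obtain
convergence of the density of phases pointwise in $\theta$. This refinement is
not needed for the reduction above, but it too follows from the crude bound
\eqref{crude}. Following those papers, we separate the harmonics of the initial
density,
\begin{equation}
f_0=\frac{g}{2\pi}+w+w^*,
\end{equation}
where $w(\theta,\omega)$ contains only $e^{-ik\theta}$ with $k\ge1$.

\begin{theorem}
\label{expo}
Let $B$ and $H$ be continuous, with $|H|\le H_0$, and let $\delta>0$. Suppose
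that $w$ extends continuously to $\mathbb T\times\{0\le\im\omega\le\delta\}$,
is holomorphic in $\omega$ inside the strip, and satisfies
$\iint|w(\theta,x+iy)|\,d\theta\,dx\le M$ for $0\le y\le\delta$. Then
\begin{equation}
\|\rho(\cdot,t)-\rho_\OA(\cdot,t)\|_\infty\le cMe^{-\delta t},\qquad t\ge1,
\label{unif}
\end{equation}
where $c$ depends only on $\delta$ and $H_0$.

Suppose instead that $g$ is the Lorentzian \eqref{lor} and $w=gv$, with $v$
bounded and continuous for $\im\omega\ge0$ and holomorphic for $\im\omega>0$.
Then Eq.~\eqref{unif} holds with $\delta=\Delta$ and $M=2\pi\sup|v|$.
\end{theorem}

\emph{Proof.}---By Eq.~\eqref{crude}, the holomorphic function
$e^{-i\omega t}(z-a)$ is bounded for $\im\omega\ge0$. On the real axis its
modulus is at most $2$. Equation~\eqref{res} expresses its value at any point
of the upper half-plane as an average over the real axis, so
$|z-a|\le2e^{-t\im\omega}$.

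Let $\im\omega=\delta$ and $t\ge1$. Then Eq.~\eqref{trap} gives
$|z|,|a|\le r_1$, where $r_1^2=r_0^2+(1-r_0^2)e^{-2\delta}<1$. Consequently,
\begin{equation}
|D_m|\le2m\,r_1^{m-1}e^{-\delta t}.
\label{dm}
\end{equation}

Since $D_m$ is holomorphic in $\zeta$ and vanishes at $\zeta=0$, the function
$D_m(t;\omega,e^{i\theta})$ contains only the harmonics $e^{ik\theta}$ with
$k\ge1$. By Eq.~\eqref{mom}, the $m$th moment of $\rho-\rho_\OA$ is therefore
$\iint D_mw\,d\theta\,d\omega$. We move the integral over $\omega$ to the line
$\im\omega=\delta$. The integrand is integrable over the strip, so the vertical
sides of the contour tend to zero along a suitable sequence of rectangles. In
the Lorentzian case we use Eq.~\eqref{res} instead. In both cases the moment is
at most $M$ times the right-hand side of Eq.~\eqref{dm}. Summing the Fourier
series gives Eq.~\eqref{unif} with $c=2/[\pi(1-r_1)^2]$. \eop

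By linearity, the same estimate holds for the difference of any two solutions
with the same fields whose initial data differ by $w+w^*$. The rate $\Delta$ in
the Lorentzian case is attained by the example in Eq.~\eqref{example}.

\section{Conclusions}

We have proved that the infinite Winfree population with a sinusoidal PRC and
continuous pulses approaches the OA manifold weakly, from every initial
probability density of phases and frequencies. For Lorentzian frequencies its
limiting motions are orbits of Eqs.~\eqref{polar}. This is the main result of
\cite{PM14}, without the regularity assumptions inherited from
\cite{OA09,OHA11}.

The proof of convergence consists of the elementary bound \eqref{crude} and the
contour integral \eqref{zero}. The dependence of a trajectory on its initial
phase always carries the factor $e^{i\omega t}$, and sinusoidal forcing can
only multiply this factor by a bounded holomorphic function of $\omega$. Up to
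a factor of two, the Fej\'er bound on phase mixing for free oscillators is thus
also a bound for forced ones.

Since the fields were arbitrary continuous functions, Theorem~\ref{main}
applies equally to delayed interactions, to external forcing, and to each of
several coupled heterogeneous populations. For populations of identical
oscillators, such as those supporting the chimera states of \cite{PM14}, the
invariance \eqref{inv} remains valid, but no attraction is asserted either here
or there.

\begin{thebibliography}{99}

\bibitem{Win67} A.~T. Winfree, Biological rhythms and the behavior of
populations of coupled oscillators, J. Theor. Biol. \textbf{16}, 15 (1967).

\bibitem{Kur84} Y.~Kuramoto, \emph{Chemical Oscillations, Waves, and
Turbulence} (Springer, Berlin, 1984).

\bibitem{AS01} J.~T. Ariaratnam and S.~H. Strogatz, Phase diagram for the
Winfree model of coupled nonlinear oscillators, Phys. Rev. Lett. \textbf{86},
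4278 (2001).

\bibitem{OA08} E.~Ott and T.~M. Antonsen, Low dimensional behavior of large
systems of globally coupled oscillators, Chaos \textbf{18}, 037113 (2008).

\bibitem{PM14} D.~Paz\'o and E.~Montbri\'o, Low-dimensional dynamics of
populations of pulse-coupled oscillators, Phys. Rev. X \textbf{4}, 011009
(2014).

\bibitem{OA09} E.~Ott and T.~M. Antonsen, Long time evolution of phase
oscillator systems, Chaos \textbf{19}, 023117 (2009); arXiv:0902.2773.

\bibitem{OHA11} E.~Ott, B.~R. Hunt, and T.~M. Antonsen, Comment on ``Long time
evolution of phase oscillator systems'', Chaos \textbf{21}, 025112 (2011);
arXiv:1005.3319.

\bibitem{PD16} B.~Pietras and A.~Daffertshofer, Ott-Antonsen attractiveness for
parameter-dependent oscillatory networks, arXiv:1608.02723 (2016).

\bibitem{DF18} H.~Dietert and B.~Fernandez, The mathematics of asymptotic
stability in the Kuramoto model, Proc. R. Soc. A \textbf{474}, 20180467 (2018);
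arXiv:1801.01309.

\bibitem{EM20} J.~R. Engelbrecht and R.~Mirollo, Is the Ott-Antonsen manifold
attracting?, Phys. Rev. Research \textbf{2}, 023057 (2020); arXiv:2002.07827.

\bibitem{CP22} R.~Cestnik and A.~Pikovsky, Exact finite-dimensional reduction
for a population of noisy oscillators and its link to Ott-Antonsen and
Watanabe-Strogatz theories, Chaos \textbf{32}, 113126 (2022); arXiv:2207.02302.

\bibitem{Tok26} K.~Tokunaga, Exact low-dimensional reduction theory for
populations of Stuart-Landau oscillators, arXiv:2608.04000 (2026).

\bibitem{WS94} S.~Watanabe and S.~H. Strogatz, Constants of motion for
superconducting Josephson arrays, Physica D \textbf{74}, 197 (1994).

\bibitem{MMS09} S.~A. Marvel, R.~E. Mirollo, and S.~H. Strogatz, Identical
phase oscillators with global sinusoidal coupling evolve by M\"obius group
action, Chaos \textbf{19}, 043104 (2009).

\bibitem{GS00} F.~Gesztesy and B.~Simon, On local Borg-Marchenko uniqueness
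results, Commun. Math. Phys. \textbf{211}, 273 (2000).

\bibitem{CG02} S.~Clark and F.~Gesztesy, Weyl-Titchmarsh $M$-function
asymptotics, local uniqueness results, trace formulas, and Borg-type theorems
for Dirac operators, Trans. Amer. Math. Soc. \textbf{354}, 3475 (2002).

\bibitem{Die16} H.~Dietert, Stability and bifurcation for the Kuramoto model,
J. Math. Pures Appl. \textbf{105}, 451 (2016); arXiv:1411.3752.

\end{thebibliography}

\end{document}
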